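# Symmetric Formation Control Without Forced Symmetry: Body-Bar Frameworks with a Symmetry of Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric formation can be rigid although it has non-trivial infinitesimal motions, and it can be flexible although no non-trivial motion preserves its symmetry. Hence neither the rigidity matrix nor the orbit rigidity matrix decides whether distance constraints alone stabilize it. This work treats the question for body-bar graphs (rigid teams joined by disjoint links) in every dimension $d\ge2$, under any symmetry of order two that fixes no agent. We prove that all generic symmetric realizations are rigid if and only if a count over nested pairs of link sets holds. The count can be checked in polynomial time. When it holds, the classical gradient controller converges locally at rate $O(t^{-1/2})$, and this rate is sharp unless the target is infinitesimally rigid. When it fails, an open set of symmetric targets is flexible. Other open sets may still be rigid, and we show that telling the two apart is NP-hard for every point group of even order.

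## I. Introduction

Formations of vehicles or sensors are often designed to be symmetric, and they are often maintained by regulating a few inter-agent distances. Whether those distances hold the shape is a question of rigidity theory. The standard guarantee, due to Krick, Broucke and Francis [1], is that the gradient controller converges locally when the target is infinitesimally rigid.

For generic targets nothing is lost by this hypothesis. Asimow and Roth [2] showed that rigidity and infinitesimal rigidity then coincide and depend only on the graph. The rigid graphs are described by Laman's count in the plane [3]. For rigid bodies joined by bars they are described by Tay's count in every dimension [4].

Symmetric targets are not generic, and two examples in $\mathbb R^3$ show what can happen.

- Join two bodies by six bars, so that a half-turn preserves each body and permutes the bars in three pairs. This framework always has a non-trivial infinitesimal motion. We will see that it is nevertheless rigid in every generic symmetric position.
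- Let the half-turn exchange the two bodies instead, and tie each of them by three bars to a common base. The graph satisfies Tay's count, and in generic symmetric position no non-trivial motion preserves the symmetry. Yet the framework is then flexible.

Zelazo, Tanigawa and Schulze [5] avoid this difficulty by adding a control term that forces the symmetry; see also [6]. Only symmetry-preserving motions then matter, but the agents must know the symmetry operations in a shared frame. Their opening example is a framework that is forced-symmetric rigid and moves by breaking its symmetry. It raises the question of when the forcing term can be dropped, that is, when a symmetric framework is actually rigid.

The existing theory bounds the answer from two sides. A non-trivial symmetric infinitesimal motion of a generic symmetric framework extends to a continuous one [7], [8], so forced-symmetric rigidity is necessary. For body-bar frameworks this property is characterized in [9], and its global version in [10]. Infinitesimal rigidity is sufficient, and it is characterized for several groups in [11], [12]. Both examples above lie between these two conditions.

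In this article we close the gap for body-bar graphs with a symmetry of order two that fixes no vertex. This covers mirrors, half-turns and inversions in every dimension $d\ge2$.

Theorem 1 characterizes the graphs whose generic symmetric realizations are all rigid. To our knowledge it is the first such characterization for symmetric body-bar frameworks that concerns rigidity itself. The obstructions are *piecewise symmetric* motions, in which clusters of bodies deform symmetrically while moving apart asymmetrically. Both directions hold over the real numbers.

Theorem 2 explains why the characterization has to quantify over all generic targets. For every point group of even order, rigidity is not a generic property of symmetric frameworks, and it is NP-hard to decide even when it is constant on a neighborhood of the target.

The tools we borrow are second-order rigidity [13], [14], its link to quartic energy growth [15], and the Łojasiewicz argument for gradient flows [16]. Rigidity was already known to be coNP-hard at special configurations [17], and reductions from PARTITION to distance problems go back to Saxe [18]. The new point in Theorem 2 is that the hardness survives every small symmetric perturbation.

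Section II reviews rigidity and the gradient controller. Section III introduces symmetric body-bar frameworks and the count. Section IV contains the two theorems, and Section V concludes.

## II. Preliminaries from Rigidity Theory and Formation Control

### A. Rigidity theory

A *framework* $(\mathcal G,p)$ consists of a graph $\mathcal G=(\mathcal V,\mathcal E)$ and a configuration $p:\mathcal V\to\mathbb R^d$. We assume that $p$ affinely spans $\mathbb R^d$, so its congruence class is a manifold of dimension
$$D=\binom{d+1}{2}.$$
The framework is *rigid* if every configuration near $p$ with the same edge lengths is congruent to $p$. Otherwise it is *flexible*, and it then has a non-trivial continuous motion [2].

Let $R$ be the rigidity matrix, so that $(Ru)_{ij}=\langle p_i-p_j,u_i-u_j\rangle$ for $ij\in\mathcal E$, and put $Q(u)_{ij}=\|u_i-u_j\|^2$. An *infinitesimal motion* is a solution of $Ru=0$. It is *trivial* if it is tangent to the congruence class. A *second-order motion* is a pair $(u,w)$ with
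$$Ru=0,\qquad 2Rw+Q(u)=0 .$$
Equivalently, $p+\varepsilon u+\varepsilon^2w$ preserves the edge lengths up to $O(\varepsilon^3)$. The framework is *infinitesimally rigid* if all infinitesimal motions are trivial. It is *second-order rigid* if $u$ is trivial in every second-order motion.

We use the standard dimension theory of real semialgebraic sets [19] and of complex constructible sets. In particular, suppose that a set of dimension at most $m+k$ is projected to an $m$-dimensional affine space. Then the fibers have dimension at most $k$ outside a proper algebraic subset, which can be taken over $\mathbb Q$ if the data are defined over $\mathbb Q$. On $\mathbb C^d$, the symbol $\langle\cdot,\cdot\rangle$ denotes the bilinear extension of the inner product. A vector $x$ is *isotropic* if $\langle x,x\rangle=0$.

### B. Formation control

For integrator agents with positions $q$ and target $p$, the classical gradient controller is
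$$\dot q=-\nabla\Phi(q),\qquad \Phi(q)=\frac14\sum_{ij\in\mathcal E}\big(\|q_i-q_j\|^2-\|p_i-p_j\|^2\big)^2. \tag{1}$$
Each agent can implement it in its own frame. We say that (1) *stabilizes* $p$ if solutions starting close enough to $p$ stay close to $p$ and converge to a congruent configuration. This fails for a flexible target, which has non-congruent equilibria arbitrarily near it.

The next statement combines the ideas of [15] and [16]. We include the short proof.

**Proposition 1.** *Let $(\mathcal G,p)$ be second-order rigid. Then it is rigid, (1) stabilizes $p$, and $\|q(t)-q(\infty)\|=O(t^{-1/2})$ uniformly for initial conditions near $p$. If $(\mathcal G,p)$ is not infinitesimally rigid, then the worst-case distance to the congruence class at time $t$, over any small neighborhood of initial conditions, is $\Theta(t^{-1/2})$.*

*Proof.* Split the orthogonal complement of the trivial motions as $K\oplus K'$, where $K$ is its intersection with $\ker R$. Every configuration near $p$ is congruent to some $p+u+w$ with small $u\in K$ and $w\in K'$. Put $\rho=\|u\|+\|w\|^{1/2}$.

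The vector of errors in the squared lengths is $h+O(\rho^3)$, where $h=2Rw+Q(u)$. By second-order rigidity, $h$ vanishes only at $u=w=0$. Since $h(su,s^2w)=s^2h(u,w)$, we get $\|h\|\asymp\rho^2$ and $\Phi\asymp\rho^4$. In particular the framework is rigid.

The derivative of $\Phi$ in the direction $u+2w$ is $\|h\|^2+O(\rho^5)$, and $\|u+2w\|=O(\rho)$. Hence $\|\nabla\Phi\|\ge c\,\Phi^{3/4}$ near $p$, for some $c>0$. Along (1) this gives
$$\frac{d}{dt}\Phi\le-c^2\Phi^{3/2},\qquad \frac{d}{dt}\Phi^{1/4}\le-\frac c4\|\dot q\|.$$
The second inequality bounds the remaining length of the trajectory by $4\Phi^{1/4}/c$, so the trajectory stays near $p$ and converges. The first gives $\Phi=O(t^{-2})$, and the rate follows.

For the last claim take a unit vector $u\in K$ and $q(0)=p+su$. For small $s>0$, this point is at distance at least $s/2$ from the congruence class, and $\Phi(q(0))=O(s^4)$. By the Cauchy–Schwarz inequality,
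$$\|q(t)-q(0)\|\le\sqrt{t\,\Phi(q(0))}=O(s^2\sqrt t).$$
If $s$ is a small constant multiple of $t^{-1/2}$, the distance at time $t$ is still at least $s/4$. ∎

## III. Symmetry in Body-Bar Graphs and Frameworks

### A. Symmetric body-bar frameworks

**Definition 1.** A *body-bar graph* is a graph whose vertex set is partitioned into *bodies*, each inducing a complete graph, such that the remaining edges, called *bars*, are pairwise disjoint.

A body models a team that keeps its own shape. Its complete graph can be replaced by any spanning subgraph that is infinitesimally rigid at the target, since this changes neither the local nor the second-order motions.

**Assumption 1.** We have $d\ge2$, and $\tau\in O(\mathbb R^d)$ has order two. The body-bar graph $\mathcal G$ has an automorphism $v\mapsto v'$ of order two that fixes no vertex and permutes the bodies. Each body meets at least $d+1$ vertex orbits.

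Bodies and bars may be mapped to themselves. We choose coordinates in which $\tau$ is diagonal. A configuration is *symmetric* if $p_{v'}=\tau p_v$ for all $v$. A symmetric configuration is *admissible* if every body affinely spans $\mathbb R^d$. It is *generic* if the coordinates of one vertex from each orbit are algebraically independent over $\mathbb Q$. Generic symmetric configurations are admissible and dense among the symmetric ones.

Let $\mathcal E_0$ be the set of bar orbits, and let $\mathcal E_2\subseteq\mathcal E_0$ consist of the orbits of size two. The other orbits are *fixed bars* $vv'$. For each $e\in\mathcal E_0$ choose a representative bar, with endpoints at $a_e$ and $b_e$. For a fixed bar, $b_e=\tau a_e$. Because bars are disjoint, the points $a_e$ $(e\in\mathcal E_0)$ and $b_e$ $(e\in\mathcal E_2)$ can be prescribed independently.

### B. Twists and clusters

A *twist* is an affine map $M(x)=Sx+m$ with $S$ skew-symmetric. The twists form the $D$-dimensional Lie algebra $\mathfrak g$ of the Euclidean group. The involution $\sigma M=\tau\circ M\circ\tau$ has $(\pm1)$-eigenspaces $\mathfrak g^\pm$. If $-1$ has multiplicity $r$ as an eigenvalue of $\tau$, their dimensions are
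$$D^-=r(d+1-r),\qquad D^+=D-D^-.$$
Both are at least two when $d\ge3$.

For $F\subseteq\mathcal E_0$, an *$F$-cluster* is a connected component of the graph formed by the bodies and the bars in the orbits of $F$. Let $L^\pm(F)$ be the space of assignments of a twist $M_i$ to each body $i$ that are constant on $F$-clusters and satisfy $M_{i'}=\pm\sigma M_i$. If there are $\alpha(F)$ pairs of exchanged clusters and $\iota(F)$ invariant clusters, then
$$k^\pm(F):=\dim L^\pm(F)=D\,\alpha(F)+D^\pm\iota(F).$$

**Lemma 1.** *Let $H\subseteq F\subseteq\mathcal E_0$, and let the representative of $e\in\mathcal E_0$ join the bodies $i$ and $j$. Put*
$$\mathfrak h^-=\{M_i-M_j: M\in L^-(F)\},\qquad \mathfrak h^+=\{W_i-W_j: W\in L^+(H)\}.$$
*Each of these spaces is $0$, $\mathfrak g^+$, $\mathfrak g^-$ or $\mathfrak g$. Their dimensions are $k^-(F)-k^-(F\cup\{e\})$ and $k^+(H)-k^+(H\cup\{e\})$. If $\mathfrak h^-\ne0$, then either $\mathfrak h^+=\mathfrak g$ or $\{\mathfrak h^-,\mathfrak h^+\}=\{\mathfrak g^-,\mathfrak g^+\}$.*

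*Proof.* The dimensions follow from rank and nullity. The two spaces are determined by the clusters containing $i$ and $j$, as follows.

| Clusters of $i$ and $j$ | $\mathfrak h^-$ (using $F$-clusters) | $\mathfrak h^+$ (using $H$-clusters) |
|---|---|---|
| equal | $0$ | $0$ |
| distinct and exchanged | $\mathfrak g^+$ | $\mathfrak g^-$ |
| distinct and both invariant | $\mathfrak g^-$ | $\mathfrak g^+$ |
| otherwise | $\mathfrak g$ | $\mathfrak g$ |

If the $H$-clusters fall in one of the first three rows, then the $F$-clusters fall in the same row or in the first. ∎

### C. The nested count

**Definition 2.** For $H\subseteq F\subseteq\mathcal E_0$ put
$$k(F,H)=k^-(F)+k^+(H),\qquad \kappa(F,H)=|\mathcal E_2\setminus F|+|\mathcal E_0\setminus H|,$$
and $\mu(F,H)=k(F,H)-\kappa(F,H)$. The *nested count* of $\mathcal G$ is
$$\mu(\mathcal G)=\max_{H\subseteq F\subseteq\mathcal E_0}\mu(F,H).$$

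To interpret this, first move the $H$-clusters rigidly and symmetrically. Then displace the resulting $F$-clusters rigidly and anti-symmetrically. This piecewise symmetric motion has $k(F,H)$ parameters. Bars in $H$ keep their lengths, and the two bars of an orbit in $F$ keep equal lengths. So only $\kappa(F,H)$ equations remain.

The number $\mu(\mathcal E_0,\mathcal E_0)$ is $D$ times the number of components of $\mathcal G$. Thus $\mu(\mathcal G)\ge D$, and equality forces $\mathcal G$ to be connected. The inequalities $\mu(F,H)\le D$ with $F=H$ are instances of Tay's count, and those with $F=\mathcal E_0$ are the forced-symmetric counts. Maximizing over $F$ and $H$ without nesting corresponds to the infinitesimal theory of [11].

The following examples are in $\mathbb R^3$, where $D=6$.

**Example 1.** Let $\tau$ be a half-turn, so $D^+=2$ and $D^-=4$. Join two invariant bodies by three orbits of size two. Then $\mu(\emptyset,\emptyset)=8+4-6=6$. If $F\neq\emptyset=H$ we get $\mu(F,H)\le5$, and if $H\ne\emptyset$ we get $\mu(F,H)\le6$. So $\mu(\mathcal G)=D$. The relative twist in $\mathfrak g^-$ has four parameters and three linear constraints, so no admissible realization is infinitesimally rigid.

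**Example 2.** With the same $\tau$, take an invariant base and two exchanged bodies. Join the exchanged bodies to each other by three orbits of size two, and to the base by three more. The twelve bars split into six spanning trees on the three bodies, so $\mathcal G$ is generically rigid by Tay's theorem [4].

Relative to the base, a symmetric infinitesimal motion is a single twist. At a generic symmetric configuration it satisfies three generic conditions on its $\mathfrak g^-$-part and three on the whole twist, so it vanishes. However, if $F$ consists of the first three orbits, then $\mu(F,\emptyset)=8+8-9=7>D$.

**Example 3.** Let $\tau$ be a reflection, so $D^\pm=3$. Join two exchanged bodies by six fixed bars. Then $\mu(\emptyset,\emptyset)=6$, and no other pair gives more, so $\mu(\mathcal G)=D$. All bars are parallel, so there are at least three independent non-trivial infinitesimal motions.

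### D. The second-order equations

Let $p$ be admissible. Given $z=(M,W)\in L^-(\emptyset)\times L^+(\emptyset)$, move body $i$ by the isometry $\exp(M_i)\exp(W_i)$. Near $z=0$ this is a chart for all placements of the bodies. If $f_e(M,W)$ is the squared length of the representative bar of $e$, then its image bar has squared length $f_e(-M,W)$.

Suppose that $a_e$ lies on body $i$ and $b_e$ on body $j$. Define
$$M_e=M_i-M_j,\qquad W_e=W_i-W_j+\tfrac12[M_i,M_j],\qquad N_e(x)=2W_e(x)+S_eM_e(x),$$
where $S_e$ is the linear part of $M_e$. At $(\varepsilon M,\varepsilon^2W)$, the displacement of $i$ relative to $j$ is $\exp(\varepsilon M_e+\varepsilon^2W_e+O(\varepsilon^3))$. Therefore
$$f_e(\varepsilon M,\varepsilon^2W)=f_e(0)+2\varepsilon A_e+\varepsilon^2B_e+O(\varepsilon^3), \tag{2}$$
where, writing $a=a_e$ and $b=b_e$,
$$\begin{aligned}A_e&=\langle a-b,M_e(a)\rangle,\\ B_e&=\langle a-b,N_e(a)\rangle+\langle M_e(a),M_e(a)\rangle\\&=2\langle a-b,W_e(a)\rangle+\langle M_e(a),M_e(b)\rangle .\end{aligned}\tag{3}$$

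For a fixed bar we have $M_e\in\mathfrak g^+$ and $W_e\in\mathfrak g^-$, and $A_e$ vanishes identically. Write $a=a_++a_-$ according to the eigenspaces of $\tau$. Then $M_e(a)=(S_+a_++m)+S_-a_-$. The minus component of $W_e(a)$ is an affine function $\omega(a_+)$, which determines $W_e$. In this notation
$$B_e=4\langle a_-,\omega(a_+)\rangle+\|S_+a_++m\|^2-\|S_-a_-\|^2. \tag{4}$$

Let $C(p)$ be the set of real $z$ with $A_e=B_e=0$ for all $e\in\mathcal E_0$. It is invariant under the scaling $(M,W)\mapsto(sM,s^2W)$. It is also invariant under
$$(M_i,W_i)\mapsto\big(M_i+X,\;W_i+Y+\tfrac12[X,M_i]\big),\qquad X\in\mathfrak g^-,\ Y\in\mathfrak g^+, \tag{5}$$
because (5) preserves every $M_e$ and $W_e$. Call $z$ *trivial* if $(M_i,W_i)$ is the same for all bodies.

**Lemma 2.** *If every element of $C(p)$ is trivial, then $(\mathcal G,p)$ is second-order rigid.*

*Proof.* Let $(u,w)$ be a second-order motion. The symmetric and anti-symmetric parts of $u$ are infinitesimal motions, and each acts on every body as a twist. The symmetric part gives an element $(0,W)$ of $C(p)$, so it is trivial. After composing with a family of isometries, we may assume that $u$ is anti-symmetric.

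The symmetry maps $(u,w)$ to a second-order motion $(-u,\tilde w)$. Replacing $w$ by $(w+\tilde w)/2$, we may assume that $w$ is symmetric. On body $i$ we have $u_v=M_i(p_v)$ for a twist $M_i$ with linear part $S_i$. The vectors $w_v-\frac12S_iM_i(p_v)$ form an infinitesimal motion of that body, so they equal $W_i(p_v)$ for a twist $W_i$. Then $(M,W)\in C(p)$, and hence $u$ is trivial. ∎

For $H\subseteq F$ put $L(F,H)=L^-(F)\times L^+(H)$. The *active equations* on this space are $A_e=0$ for $e\in\mathcal E_2\setminus F$ and $B_e=0$ for $e\in\mathcal E_0\setminus H$. There are $\kappa(F,H)$ of them. A solution is *regular* if their differentials on $L(F,H)$ are linearly independent there.

**Lemma 3.** *Suppose that $\mu(F,H)>D$, and that the active equations have a real regular solution $z$ at an admissible $p$. Then $(\mathcal G,\tilde p)$ is flexible for every symmetric $\tilde p$ near $p$.*

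*Proof.* On $L(F,H)$, the function $f_e$ is constant for $e\in H$, independent of $M$ for $e\in F$, and even in $M$ for a fixed bar. Write $f_e^\pm=f_e(\pm\varepsilon M,\varepsilon^2W)$. For $\varepsilon\ne0$, the placement $(\varepsilon M,\varepsilon^2W)$ therefore preserves all edge lengths exactly when
$$\frac{f_e^+-f_e^-}{4\varepsilon}=0\quad(e\in\mathcal E_2\setminus F),\qquad \frac{f_e^++f_e^--2f_e(0)}{2\varepsilon^2}=0\quad(e\in\mathcal E_0\setminus H).$$
By (2), these functions extend analytically to $\varepsilon=0$, where they equal $A_e$ and $B_e$.

By the implicit function theorem, for all $(\varepsilon,\tilde p)$ near $(0,p)$ the solutions near $z$ form a non-empty manifold of dimension $\mu(F,H)$. For $\varepsilon\ne0$ we obtain a manifold of configurations of that dimension, within $O(\varepsilon)$ of $\tilde p$ and with the edge lengths of $\tilde p$. They cannot all be congruent to $\tilde p$, since $\mu(F,H)>D$. ∎

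## IV. Formation Control Without Forced Symmetry

**Problem 1.** Under Assumption 1, determine the graphs $\mathcal G$ for which (1), with no symmetry-forcing term, stabilizes every generic symmetric target.

**Theorem 1.** *Let $\mathcal G$ be a body-bar graph satisfying Assumption 1. The following are equivalent.*

1. *$\mu(\mathcal G)=D$. That is, for all $H\subseteq F\subseteq\mathcal E_0$,*
$$|\mathcal E_2\setminus F|+|\mathcal E_0\setminus H|\ \ge\ k^-(F)+k^+(H)-D .$$
2. *Every generic symmetric framework $(\mathcal G,p)$ is second-order rigid.*
3. *Every generic symmetric framework $(\mathcal G,p)$ is rigid.*
4. *The controller (1) stabilizes every generic symmetric target.*

*If these conditions fail, there is a non-empty open set of symmetric configurations that are all flexible. Condition 1 can be tested in polynomial time.*

For the proof we reverse the roles of data and unknowns. We fix a motion $z$ and measure the set of bars that allow it.

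### A. Sufficiency of the count

Call a complex twist $M$ *null* if all its values are isotropic. Call a pair $(M,W)$ *exceptional* if $M$ is non-zero and null and $W\in\mathbb CM$. Real pairs are never exceptional.

**Lemma 4.** *Fix $(M_e,W_e)\ne0$, and regard $A_e=B_e=0$ as equations on the bar.*

1. *If $e\in\mathcal E_2$, the solutions $(a,b)\in\mathbb C^{2d}$ have codimension at least one.*
2. *If moreover $M_e\ne0$ and $(M_e,W_e)$ is not exceptional, they have codimension at least two.*
3. *If $e$ is fixed and $(M_e,W_e)$ is real, then $B_e$ is a non-zero polynomial in $a$.*

*Proof.* We omit the index $e$. For part 1, $A$ is a non-zero polynomial if $M\ne0$, and $B$ is non-zero if $M=0$. For part 3, the three terms of (4) have different degrees in $a_-$, and they all vanish only if $M=W=0$.

For part 2, note that the equations (3) are affine in $b$. Call a solution *degenerate* if $M(a)$ and $N(a)$ are linearly dependent. The non-degenerate solutions have codimension at least two. By (3), a degenerate solution is of one of two kinds:

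- (a) $M(a)=0$;
- (b) $M(a)$ is non-zero and isotropic, $N(a)\in\mathbb CM(a)$, and $b$ lies in a hyperplane determined by $a$.

A non-zero skew-symmetric matrix has rank at least two. So the zero set of a non-zero twist is empty or an affine subspace of codimension at least two, which settles (a).

The solutions of kind (b) have codimension at least two, unless the conditions on $a$ hold on a dense set. In that case $M$ is null. Differentiating $\langle M(a),M(a)\rangle=0$ gives $SM(a)=0$, so $W(a)=\lambda(a)M(a)$ for a rational function $\lambda$.

If $S=0$, the linear part of $W$ has rank at most one, so it vanishes and $\lambda$ is constant. If $S\ne0$, the components of $M$ have no common factor, so $\lambda$ is a polynomial, necessarily of degree zero. In both cases the pair is exceptional. ∎

The *type* of $z$ is the nested pair
$$F=\{e:M_e=0\},\qquad H=\{e:M_e=W_e=0\}.$$
The bracket in $W_e$ vanishes when $M_e=0$. Hence every $z$ of type $(F,H)$ lies in $L(F,H)$.

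**Proposition 2.** *If $\mu(\mathcal G)=D$, then every generic symmetric $(\mathcal G,p)$ is second-order rigid.*

*Proof.* The real $z$ of type $(F,H)$ form a set of dimension at most $k(F,H)$. For each of them, Lemma 4 shows that the real bar endpoints solving all the equations have codimension at least $\kappa(F,H)$. Here we use that different orbits have independent endpoints.

Project the set of solutions $(z,\text{endpoints})$ to the space of endpoints. All data are defined over $\mathbb Q$. So for generic $p$, the elements of $C(p)$ of this type form a set of dimension at most $\mu(F,H)$. Thus $\dim C(p)\le D$.

Suppose that some $z\in C(p)$ has $(M_e,W_e)\neq0$ for some $e$. Its positive scalings have different values of $(M_e,W_e)$. Applying (5) to them gives a subset of $C(p)$ of dimension $D+1$, a contradiction. So all $(M_e,W_e)$ vanish on $C(p)$. As $\mathcal G$ is connected, every element of $C(p)$ is trivial, and Lemma 2 applies. ∎

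### B. Necessity of the count

Having fewer real quadratic equations than unknowns does not guarantee a non-zero solution. We therefore solve the equations over $\mathbb C$, and show that the solutions lie on a variety whose real points are dense. The first step is to bound the contribution of exceptional pairs.

**Lemma 5.** *Let $d\ge3$, $H\subseteq F$ and $Z\subseteq\mathcal E_2\setminus F$. The complex points $z$ of $L(F,H)$ for which $(M_e,W_e)$ is exceptional for all $e\in Z$ form a set of dimension at most*
$$\tfrac12\big[k(F,H)+k(F\cup Z,H\cup Z)\big].$$

*Proof.* The values of a null twist span a subspace $U$ on which $\langle\cdot,\cdot\rangle$ vanishes. Such subspaces of dimension $s$ depend on $s(d-s)-\binom{s+1}2$ parameters. The twists with values in a given $U$ depend on $\binom s2+s$ parameters. So the null twists form a variety of dimension $\nu\le\lfloor d^2/4\rfloor$. Since $d\ge3$, this gives
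$$\nu+1\le D/2 .$$

Add the elements of $Z$ to $F$ and $H$ one at a time. Let $\delta_e^-$ and $\delta_e^+$ be the drops in $k^-$ and $k^+$ when $e$ is added. Once the values for the earlier orbits are chosen, $M_e$ lies in an affine space of dimension $\delta^-_e$. It is also null, so it has at most $\min(\delta_e^-,\nu)$ parameters. When all these values are chosen, $M$ has $k^-(F\cup Z)$ parameters left.

Now fix $M$ and treat $W$ in the same way. Each $W_e$ lies on a given line, so it has at most $\min(\delta_e^+,1)$ parameters. The dimension in question is therefore at most
$$k(F\cup Z,H\cup Z)+\sum_{e\in Z}\big[\min(\delta^-_e,\nu)+\min(\delta^+_e,1)\big].$$

Each summand is at most $(\delta_e^-+\delta_e^+)/2$, by Lemma 1. Indeed, if $\delta_e^-=0$, then $\delta_e^+$ is zero or at least two. If $\delta_e^->0$, then $\delta_e^-+\delta_e^+\ge D\ge2(\nu+1)$. The drops add up to $k(F,H)-k(F\cup Z,H\cup Z)$, and the bound follows. ∎

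**Proposition 3.** *Among the nested pairs with $\mu(F,H)=\mu(\mathcal G)$, choose one with $|F|+|H|$ as large as possible. Then the active equations on $L=L(F,H)$ have a real regular solution at some admissible configuration.*

*Proof.* Write $\mu=\mu(\mathcal G)$. For each fixed bar $e\notin H$, temporarily replace $B_e$ by
$$\tilde B_e=\phi_e(M_e)+\psi_e(W_e),$$
where $\phi_e$ is an arbitrary quadratic form and $\psi_e$ is an arbitrary linear form. This is a non-trivial linear condition on $(\phi_e,\psi_e)$ whenever $(M_e,W_e)\ne0$, even over $\mathbb C$.

Let $P$ be the complex affine space of these forms and of the endpoints $(a_e,b_e)$ for $e\in\mathcal E_2\setminus H$. If $d=2$, delete from $P$ the points where some $a_e-b_e$ is isotropic. Let $J\subseteq L_{\mathbb C}\times P$ be the solution set of the modified active equations. Each fiber of $J$ over $P$ contains $0$ and is cut out by $\kappa(F,H)$ equations, so it has dimension at least $\mu$.

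Let $J^\circ\subseteq J$ be the open subset on which the following hold:

- $M_e(a_e)$ and $N_e(a_e)$ are linearly independent for $e\in\mathcal E_2\setminus F$;
- $W_e(a_e)\ne0$ for $e\in(\mathcal E_2\cap F)\setminus H$;
- $(M_e,W_e)\neq0$ for each fixed bar $e\notin H$.

*Step 1: $\dim(J\setminus J^\circ)<\dim P+\mu$.* Partition $J$ according to the type $(F_1,H_1)$ of $z$ and the set $Z$ of orbits $e\in\mathcal E_2$ for which $(M_e,W_e)$ is exceptional. We have $F_1\supseteq F$ and $H_1\supseteq H$.

Suppose that $Z\ne\emptyset$. For $d=2$ this does not occur: a null twist is then an isotropic translation, and $A_e=0$ would make $a_e-b_e$ isotropic. For $d\ge3$, Lemma 4 shows that the parameters allowing a given $z$ have codimension at least
$$\kappa(F_1,H_1)-|Z|=\tfrac12\big[\kappa(F_1,H_1)+\kappa(F_1\cup Z,H_1\cup Z)\big].$$
By Lemma 5, this part of $J$ has dimension at most
$$\dim P+\tfrac12\big[\mu(F_1,H_1)+\mu(F_1\cup Z,H_1\cup Z)\big].$$
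The first term in brackets is at most $\mu$. The second is less than $\mu$, by the choice of $(F,H)$.

If $Z=\emptyset$, the same count gives the bound $\dim P+\mu(F_1,H_1)$. This is less than $\dim P+\mu$ unless $(F_1,H_1)=(F,H)$.

In the remaining case, the $z$ in any proper subvariety of $L_{\mathbb C}$ contribute less than $\dim P+\mu$. So it suffices to show that, for general $z$, leaving $J^\circ$ imposes one more condition on the parameters. For $e\in(\mathcal E_2\cap F)\setminus H$ this holds because the zero set of $W_e$ has codimension at least two. For $e\in\mathcal E_2\setminus F$, we must show that the degenerate solutions (a) and (b) in the proof of Lemma 4 have codimension at least three.

Fix a general $M\in L^-(F)_{\mathbb C}$. Then $M_e$ is not null, because it ranges over the complexification of a non-zero real space. If $M_e$ is a translation, there are no degenerate solutions. Otherwise consider $W_e$, which ranges over a coset of $\mathfrak h^+_{\mathbb C}$.

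The space $\mathfrak h^+$ contains a non-zero real translation $m_0$. Indeed, by Lemma 1 the only other possibility is $\tau=-I$, $\mathfrak h^+=\mathfrak g^+$ and $\mathfrak h^-=\mathfrak g^-$, and then $M_e$ would be a translation. We may add any multiple of $m_0$ to $W_e$. For general $W$ this has two consequences.

- $W_e$ does not vanish identically on the zero set of $M_e$, if that set is non-empty. So $B_e=0$ is a further condition in case (a).
- $N_e(a)$ is not a multiple of $M_e(a)$ along a whole component of the quadric $\langle M_e(a),M_e(a)\rangle=0$, because $m_0$ is not isotropic. So in case (b) the point $a$ is confined to codimension two.

Both kinds thus have codimension at least three, which completes Step 1.

*Step 2: a real regular solution of the modified equations.* By Step 1, the general fiber of $J\setminus J^\circ$ over $P$ has dimension less than $\mu$. Hence the projection $J^\circ\to P$ is dominant.

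Fix $z$ and the points $a_e$ subject to the three conditions defining $J^\circ$. The equations are then independent affine conditions on the remaining parameters $b_e,\phi_e,\psi_e$. So $J^\circ$ is a bundle of affine spaces over a Zariski open subset of an affine space, all defined over $\mathbb R$. It is smooth and irreducible, its real points are Zariski dense, and the equations have independent differentials along it.

By generic smoothness, $J^\circ\to P$ is a submersion on a dense Zariski open set. There the differentials with respect to $z$ alone are independent, since a dependence would give a non-zero covector on $P$ that annihilates the image of the tangent space. Choose a real point of this open set, with $z$ general in $L$.

*Step 3: restoring the fixed bars.* Let $e\notin H$ be fixed, and let $\beta_z(a)$ be the polynomial (4). The $H$-clusters at the two ends of $e$ are distinct, since otherwise $(M_e,W_e)$ would vanish on $L$ and $J^\circ$ would be empty. So $(M_e,W_e)$ ranges over $\mathfrak g^+\times\mathfrak g^-$ or $\{0\}\times\mathfrak g^-$, and $\omega\ne0$ at our general $z$.

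Choose $a_+$ with $\omega(a_+)\neq0$, and put $a_-=s\,\omega(a_+)$. Then $\beta_z$ is positive for small $s>0$ and negative as $s\to-\infty$. A real polynomial of degree at most two that changes sign divides every polynomial vanishing on its real zero set. This is [19, Theorem 4.5.1] if it is irreducible, and is clear for a product of two non-proportional affine factors.

Let $\dot z\in L$ annihilate the differential $d_zB_e$ for every real zero $a$ of $\beta_z$. The derivative $\dot\beta$ of $\beta_z$ along $\dot z$ vanishes on these zeros. Its degree is at most that of $\beta_z$, because $z$ is general. Hence $\dot\beta=2\lambda\beta_z$ for a scalar $\lambda$.

By (4), $\beta_z$ determines $\omega$, $S_+^2$, $S_-^2$, $S_+m$ and $\|m\|^2$. A general real skew-symmetric matrix has kernel of dimension at most one, and its square determines it up to finitely many signs. So the map $(M_e,W_e)\mapsto\beta_z$ is generically finite, and it is an immersion at our point. It follows that $(\dot M_e,\dot W_e)=\lambda(M_e,2W_e)$. By Euler's identity,
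$$d_z\tilde B_e(\dot z)=2\lambda\tilde B_e=0.$$

We have shown that $d_z\tilde B_e$ lies in the span of the covectors $d_zB_e$, as $a$ runs over the real zeros of $\beta_z$. One of these therefore lies outside the span of the differentials of the other equations. Use that zero as $a_e$, and repeat for each fixed bar. Then $z$ is a regular solution of the original active equations. Regular solutions persist under small changes of the endpoints, so the configuration can be taken to be admissible. ∎

*Proof of Theorem 1.* Proposition 2 shows that condition 1 implies condition 2, and Proposition 1 then gives conditions 3 and 4. If condition 1 fails, Proposition 3 and Lemma 3 give an open set of flexible symmetric configurations. This set contains generic ones, so conditions 2, 3 and 4 all fail.

Finally, $k^\pm(F)$ is the dimension of an intersection of subspaces indexed by $F$, so it is supermodular. The function $\kappa$ is modular, and nested pairs are closed under componentwise union and intersection. Computing $\mu(\mathcal G)$ is thus a submodular minimization over a lattice family, which takes polynomial time [20]. ∎

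**Examples 1–3 (continued).** In Examples 1 and 3, every generic symmetric target is rigid and is stabilized by (1). None is infinitesimally rigid, so the worst-case error is $\Theta(t^{-1/2})$.

In Example 2, consider the pair $(F,\emptyset)$ at a generic symmetric configuration. The three equations $A_e=0$ are independent conditions on a twist in $\mathfrak g^-$. At $z=0$, the six differentials of the $B_e$ are the independent conditions on $W$ found in that example. So $z=0$ is a regular solution, and Lemma 3 shows that every generic symmetric realization is flexible. Thus Tay's count and forced-symmetric rigidity together do not imply rigidity.

### C. Individual targets

When the count fails, some open sets of targets may still be rigid. We now show that recognizing them is hard. For a finite group $\Gamma\subset O(\mathbb R^d)$ acting freely on the vertices, a $\Gamma$-symmetric framework is specified by the graph, the action, and the positions of one vertex from each orbit.

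**Theorem 2.** *Fix $d\ge2$ and a finite group $\Gamma\subset O(\mathbb R^d)$ of even order, in coordinates that make one of its involutions diagonal. Consider $\Gamma$-symmetric body-bar frameworks $(\mathcal G,p)$ with a free action on the vertices, rational representative positions, and no non-trivial $\Gamma$-symmetric infinitesimal motion. It is NP-hard to distinguish between the following cases:*

1. *all $\Gamma$-symmetric frameworks in some neighborhood of $(\mathcal G,p)$ are flexible;*
2. *all $\Gamma$-symmetric frameworks in some neighborhood of $(\mathcal G,p)$ are second-order rigid.*

*Moreover, both cases occur for one and the same graph and action.*

*Proof.* We reduce from PARTITION [21], which asks whether positive integers $c_1,\dots,c_n$ have a vanishing signed sum. Consider the system
$$\xi_j^2-\xi_0^2=0\quad(1\le j\le n),\qquad \Big(\sum_{j=1}^n c_j\xi_j\Big)^2+\xi_{n+1}^2-\tfrac14\xi_0^2=0. \tag{6}$$
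If no signed sum vanishes, its only real solution is $\xi=0$. Otherwise it has a solution with $\xi_0=1$ and $\xi_{n+1}=\frac12$, at which the Jacobian in $\xi_1,\dots,\xi_{n+1}$ is invertible.

First let $\Gamma=\{I,\tau\}$, with standard basis $\mathbf e_1,\dots,\mathbf e_d$ ordered so that $\tau\mathbf e_1=-\mathbf e_1$. We build a framework whose second-order equations reduce to (6). Start with an invariant base body, and use (5) to make its $M$ and $W$ zero. Every further body and bar is added together with its image. Each bar receives new vertices, and each body receives extra vertices that make it span $\mathbb R^d$.

A line through $a$ with direction $u$ defines, up to scale, the functional $M\mapsto\langle u,M(a)\rangle$ on $\mathfrak g$. Call lines independent if their functionals are. The *standard lines* have direction $\mathbf e_k$ and pass through $0$ or through some $\mathbf e_l$ with $l<k$. They form a basis. One of them is the *axis* $\mathbb R\mathbf e_1$, and the other $D-1$ are perpendicular to $\mathbf e_1$. In the same way, there are $D-1$ independent rational lines perpendicular to any given non-zero rational vector.

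To *attach* a new body means to join it to earlier bodies by bars on $D$ independent lines. The equations (3) then determine its $M_i$ and $W_i$, with invertible Jacobian.

Put $y_i=\langle\mathbf e_1,W_i(0)\rangle$. If $M_i$ is a translation along $\mathbf e_1$, possibly zero, then $M_{i'}=M_i$. In that case a fixed bar on body $i$ with $a=\mathbf e_1$ has $B=8y_i$.

*Variables.* For each $\xi_j$, join a new body to the base along the $D-1$ standard lines other than the axis. Add a fixed bar with $a=\mathbf e_1$. Then $M_i$ is an arbitrary translation $\xi_j\mathbf e_1$, and $W_i$ is determined.

*Linear forms.* Say that a body *carries* $\ell m$ if its twist $M_i$ is the translation $\ell(\xi)m$, for a linear form $\ell$ and a vector $m$. Suppose that an earlier body satisfies $\langle u,M(a)\rangle=\ell(\xi)$ on some line, and let $\langle u,m\rangle=1$. Attach a new body to it along that line, and to the base along $D-1$ independent lines perpendicular to $m$. The new body carries $\ell m$.

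In particular, from $\ell m$ we obtain $\ell\tilde m$ for any $\tilde m$ not parallel to $m$. In two steps we obtain it for any non-zero $\tilde m$, which gives scalar multiples.

For sums, take bodies carrying $\ell_1\mathbf e_1$ and $\ell_2\mathbf e_1$. Attach a new body to them along the lines with direction $\mathbf e_1$ through $\mathbf e_2$ and $-\mathbf e_2$, respectively, and to the base along $D-2$ further lines. Its twist satisfies $\langle2\mathbf e_1,M(0)\rangle=\ell_1+\ell_2$. So we can build a body carrying $\ell\mathbf e_2$ for every linear form $\ell$ in (6).

*Equations.* Each equation in (6) has the form $\sum_{r=1}^s\lambda_r\ell_r^2=0$ with all $\lambda_r\ne0$. Let $K_0$ be the base, and attach bodies $K_1,\dots,K_{2s}$ as follows.

- Along the standard lines other than the axis, join $K_{2r-1}$ to a body carrying $\ell_r\mathbf e_2$, and join $K_{2r}$ to the base.
- Join each of $K_{2r-1}$ and $K_{2r}$ to its predecessor by a bar on the axis, with $a$ on the new body and $a-b=-\mathbf e_1/\lambda_r$.

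Then $K_{2r-1}$ carries $\ell_r\mathbf e_2$, and $K_{2r}$ has $M=0$. By (3), the value of $y$ increases by $\lambda_r\ell_r^2/2$ across each of the two axis bars. A fixed bar on $K_{2s}$ with $a=\mathbf e_1$ therefore imposes exactly $\sum_r\lambda_r\ell_r^2=0$.

The construction has polynomial size, and its graph depends only on $n$. All equations except those of the final $n+1$ fixed bars have independent differentials, and they determine $z$ as a function of $\xi$. The remaining equations are (6). If $M=0$, then $\xi=0$ and $z=0$, so there is no non-trivial symmetric infinitesimal motion.

If a partition exists, we obtain a regular solution for the pair $(\emptyset,\emptyset)$, and $\mu(\emptyset,\emptyset)=D+1$. Lemma 3 gives case 1. Otherwise $z=0$ is the only solution with the base at rest. The equations are homogeneous under $(M,W)\mapsto(sM,s^2W)$, so by compactness this remains true near $p$. Lemma 2 gives case 2. The inputs $(1,1)$ and $(1,2)$ realize the two cases on the same graph.

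For general $\Gamma$, let $\tau\in\Gamma$ be the diagonal involution. Take one isometric copy of the framework above for each left coset of $\{I,\tau\}$, and merge all copies of the base into a single body. The group $\Gamma$ acts freely on the vertices. The $\Gamma$-symmetric configurations correspond to the $\tau$-symmetric configurations of one copy. The copies move independently relative to the base, so all the stated properties carry over. ∎

By Proposition 1, the controller (1) stabilizes all nearby symmetric targets in case 2. In case 1 it stabilizes none of them. For the trivial group, by contrast, the two cases are distinguished in polynomial time by Tay's count.

## V. Concluding Remarks

For body-bar graphs with a symmetry of order two that fixes no agent, the nested count decides whether distance constraints alone stabilize every generic symmetric target. If it holds, the symmetry need not be forced and no shared frame is required. The price is a convergence rate of $t^{-1/2}$ when infinitesimal rigidity fails. If the count fails, some open set of targets cannot be stabilized by (1), and recognizing such targets is NP-hard. This gives a complexity-theoretic reason for forcing the symmetry as in [5], where a rank condition on the orbit rigidity matrix is enough.

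Theorem 1 does not cover bars that share endpoints, hinges, or groups of order greater than two. Its proof uses that each bar orbit has its own parameters and imposes at most two equations. For larger groups it is natural to ask whether motions that are piecewise symmetric under chains of subgroups account for all flexibility.
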